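# Boosting ε-Accurate Predictions for Online Covering with Arbitrary Monotone Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction is ε-accurate if it is right with probability at least ε and arbitrary otherwise. Gupta, Panigrahi, Subercaseaux and Sun showed that such predictions make online covering $2/\varepsilon$-competitive when the cost is submodular. We consider arbitrary monotone costs on $d$ resources, with unrestricted covering requests and no limit on running time, and prove that weak predictions can replace strong ones. If 99%-accurate predictions give a constant ratio for a cost, then predictions of any fixed accuracy give ratio $\operatorname{polylog} d$ for that same cost. If they give a constant ratio on a class of costs closed under direct sums, then ε-accurate predictions give ratio $\operatorname{poly}(1/\varepsilon)$ on the class. The proofs bound the optimal ratio from both sides by the constant in a martingale maximal inequality. We also obtain the tight ratio $\Theta(p/\varepsilon)$ for $\ell_p$-norms of submodular costs when $\varepsilon\le 1/2$, and an $\Omega(d^{1/3}/\log d)$ lower bound for fractionally subadditive costs at every fixed accuracy below 1.

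## 1 Introduction

How reliable must a predictor be before an online algorithm can profit from it? Gupta, Panigrahi, Subercaseaux and Sun [9] studied this question for covering problems. Each request arrives with a suggested way to satisfy it, and the suggestion belongs to an optimal solution with probability at least ε. Their algorithm hedges between the suggestion and the cheapest option, and is $2/\varepsilon$-competitive for monotone submodular costs. So a predictor that is right 1% of the time already gives a constant ratio.

Many objectives are not submodular, including congestion, energy and norms of several budgets. For these, one might expect that some costs need a mostly correct predictor while others tolerate a mostly wrong one. This paper asks: *for which costs do predictions help, and is there an accuracy threshold below which they stop helping?*

**Weak versus strong predictions.** In learning theory, weak learners can be combined into strong ones [17]. Voting cannot achieve this here. When $\varepsilon\le1/2$, an adversary can make $\lfloor1/\varepsilon\rfloor$ different solutions look equally credible, however often the predictor is consulted. Our argument does not try to improve the predictions. It shows that a good algorithm for strong predictions forces a structural property of the cost, and that this property suffices to exploit weak predictions.

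**Competitive ratio.** We write $\mathrm{CR}_\varepsilon(c)$ for the best ratio of a randomized algorithm for the cost $c$, over all covering requests and all ε-accurate predictors. The algorithm knows $c$ and ε, and its running time is unrestricted. The direct sum $c\oplus c'$ adds two costs on disjoint sets of resources, and $c^{\oplus N}$ is the direct sum of $N$ copies of $c$. A cost is *fractionally subadditive*, or XOS, if it is a maximum of nonnegative additive functions. Every monotone norm of the indicator vector is XOS.

### 1.1 Our contributions

Our main result is a boosting theorem. Its first part assumes only that the cost is monotone. The other two parts give conditions under which the dependence on the number of resources disappears.

**Theorem 1.1 (Boosting).** *Let $\alpha,\varepsilon\in(0,1)$ and $R\ge1$. There is a constant $C$, depending only on $\alpha$ and $R$, such that the following hold.*

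*(a) If $c$ is a monotone cost on $d$ resources and $\mathrm{CR}_\alpha(c)\le R$, then $\mathrm{CR}_\varepsilon(c)\le(\log 2d)^{C\log(2/\varepsilon)}$.*

*(b) If $\alpha<1/2$, $c$ is XOS, and $\mathrm{CR}_\alpha(c\oplus\ell)\le R$ for every additive $\ell$, then $\mathrm{CR}_\varepsilon(c\oplus\ell)\le(2/\varepsilon)^C$ for every additive $\ell$.*

*(c) If $\mathrm{CR}_\alpha\le R$ throughout a class of monotone costs closed under direct sums, then $\mathrm{CR}_\varepsilon\le R^{\lceil\log(2/\varepsilon)/\log(1/\alpha)\rceil}$ throughout the class.*

The structural property concerns an observer who gradually learns about a random set $O$. The observer buys each resource whose conditional probability of lying in $O$ ever reaches ε. The *maximal constant* $\kappa_\varepsilon(c)$ is the worst ratio of the observer's expected cost to $\mathbb E\,c(O)$. For additive costs it equals $1/\varepsilon$, by Doob's maximal inequality.

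**Theorem 1.2 (Characterization).** *Let $c$ be a monotone cost on $d$ resources and let $\varepsilon\in(0,1)$.*

*(a) With $\theta=1-\sqrt{1-\varepsilon}$, we have $\mathrm{CR}_\varepsilon(c)\le\kappa_\theta(c)\le\kappa_{\varepsilon/2}(c)$.*

*(b) If $c$ is subadditive and $\varepsilon<\beta<1$, then $\kappa_\beta(c)\le O\big((\beta-\varepsilon)^{-4}\log^2d\big)\cdot\mathrm{CR}_\varepsilon(c)$. If $c$ is XOS, then $\log^2d$ can be replaced by $\log d$.*

*(c) $\sup_N\mathrm{CR}_\varepsilon(c^{\oplus N})\ge\kappa_\varepsilon(c)$.*

The algorithm in part (a), PRICE-HEDGE, hedges as in [9], but it replaces marginal costs by prices that depend on past purchases. Parts (a) and (c) show that hedging is a universal method. On any class closed under direct sums, its worst-case ratio at accuracy $2\varepsilon<1$ is no larger than that of the best algorithm at accuracy ε.

Section 4.2 gives concrete consequences. For $\ell_p$-norms of submodular costs, the optimal ratio is $\Theta(p/\varepsilon)$ when $\varepsilon\le1/2$. For XOS costs, the ratio can be $\Omega(d^{1/3}/\log d)$ at any fixed accuracy below 1, so the guarantee of [9] does not extend to them.

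These results have two limitations. In general, the prices come from an exponentially large linear program and depend on ε. Also, the hypotheses of Theorem 1.1 concern all covering requests, so a good algorithm for a restricted family of requests does not suffice.

**Related work.** The closest work is [9]. We know of no earlier bounds for covering with ε-accurate predictions beyond its submodular and separable costs. Other models of unreliable advice appear in [6, 7]. Covering has also been studied with several suggestions per request [1], and with convex costs and a predicted solution [8]. Without predictions, integral algorithms are known for submodular costs with sparse constraints [14], and for convex and norm objectives [12]. Choosing options with probability inversely proportional to cost goes back to Pitt [15].

Kesselheim, Molinaro, Patton and Singla [13] derive competitive guarantees without predictions from the coordinatewise running maxima of posterior martingales. Our maximal constant is a level-set version of that object. We use it to handle adversarially wrong predictions, and we prove a converse for individual costs. We also borrow three tools from analysis: the iteration of level sets of maximal operators [10], good-λ inequalities [4], and the Aoki–Rolewicz argument [11].

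### 1.2 Preliminaries

Logarithms written $\log$ are to base 2. Let $E$ be a set of $d\ge2$ resources. A *cost* is a monotone function $c:2^E\to\mathbb R_{\ge0}$ with $c(\emptyset)=0<c(E)$.

A *request* is a family of subsets of $E$, called *bundles*. The algorithm buys resources irrevocably, and after each request it must own one of that request's bundles. An input consists of a finite sequence of requests and a hidden set $O$, both fixed in advance. Request $t$ comes with a predicted bundle $s_t$ from its family, and
$$\Pr[s_t\subseteq O\mid\text{history}]\ge\varepsilon .$$
An algorithm is $R$-competitive if its final set $A$ satisfies $\mathbb E\,c(A)\le R\,c(O)$ on every such input.

Requiring $O$ to be optimal, as in [9], gives the same notion. Indeed, appending a last request whose only bundle is $O$ makes $O$ optimal and cannot reduce the algorithm's cost.

**Plausible pairs.** A *list* $w=(e_1,e_2,\dots)$ is a possibly empty sequence of distinct resources, and $W$ denotes its underlying set. A random set $O$ and a random list $w$ form an *ε-plausible pair* if
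$$\Pr[e_j\in O\mid w\text{ begins with }e_1,\dots,e_j]\ge\varepsilon$$
for every nonempty prefix of positive probability. Define $\kappa_\varepsilon(c)$ as the least $K$ such that $\mathbb E\,c(W)\le K\,\mathbb E\,c(O)$ for all ε-plausible pairs, and as ∞ if there is no such $K$.

This constant is nonincreasing in ε. It is at least $1/\varepsilon$: list all of $E$, and take $O=E$ with probability ε and $O=\emptyset$ otherwise.

**Fact 1.3.** *(i) Let $p_t(e)=\Pr[e\in O\mid\mathcal F_t]$, where time is discrete or these martingales are continuous. List the resources for which $p_t(e)$ ever reaches ε or more, in order of hitting time, breaking ties by a fixed order. This list and $O$ form an ε-plausible pair.*

*(ii) Let $w'$ be a sublist of $w$, where the decision to keep $e_j$ depends only on $e_1,\dots,e_j$. If $\Pr[e_j\in O'\mid e_1,\dots,e_j]\ge\varepsilon$ whenever $e_j$ is kept, then $(O',w')$ is ε-plausible.*

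*Proof.* For (i), the event that the list begins with a given prefix ending in $e$ is determined at the hitting time of $e$. Apply optional sampling at that time. For (ii), the event that $w'$ begins with a given prefix is a disjoint union of prefix events of $w$, each ending in the same kept resource. □

Part (i) identifies our definition with the observer of Section 1.1. Part (ii) gives $\kappa_\varepsilon(c\oplus c')\le\max\{\kappa_\varepsilon(c),\kappa_\varepsilon(c')\}$.

## 2 Covering with Arbitrary Monotone Costs

### 2.1 PRICE-HEDGE: A $\kappa_{\varepsilon/2}$-Competitive Algorithm

The maximal constant is the value of a linear program, and the dual program supplies prices.

**Lemma 2.1 (Prices).** *For finite $K$, we have $\kappa_\theta(c)\le K$ if and only if there are numbers $\pi(u)\ge0$, one for each nonempty list $u$, such that every set $O$ and list $w$ satisfy*
$$c(W)+\sum_j\pi(e_1,\dots,e_j)\big(\mathbf 1[e_j\in O]-\theta\big)\le K\,c(O).\tag{1}$$

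*Proof.* Write $e(u)$ for the last resource of $u$. Up to scaling, the laws of θ-plausible pairs are the nonzero vectors $y(O,w)\ge0$ with
$$\sum_O\ \sum_{w\text{ begins with }u}y(O,w)\big(\mathbf 1[e(u)\in O]-\theta\big)\ge0\qquad\text{for all }u.$$
The condition $\kappa_\theta(c)\le K$ says that $\sum y(O,w)\,(Kc(O)-c(W))$ is nonnegative on this cone. By Farkas' lemma, this holds exactly when the coefficients $Kc(O)-c(W)$ dominate a nonnegative combination of the constraint rows. That is (1). □

The algorithm keeps its purchases in a list. To buy a bundle, it appends the missing resources in a fixed order. The *price* of the bundle is the sum of π over the new prefixes that this would create. The algorithm has one parameter $a\ge1$.

> **PRICE-HEDGE.** Skip any request that is already satisfied. Otherwise, let $g$ be the least price of a bundle in the request, and let $z$ be the price of the prediction. Buy the prediction with probability $r=\min\{1,\,ag/(z-g)\}$, where $r=1$ if $z=g$. With the remaining probability, buy a bundle of price $g$.

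**Theorem 2.2.** *Let $(a,\theta)$ be either $(1,\varepsilon/2)$ or $(1/\sqrt{1-\varepsilon},\,1-\sqrt{1-\varepsilon})$. If the prices satisfy (1), then PRICE-HEDGE is $K$-competitive with ε-accurate predictions.*

*Proof.* Call the contribution of a step to the sum in (1) its *gain*. It suffices to show that each step has nonnegative expected gain.

Condition on the history, which determines $g$. Given the prediction, the expected price paid is $g+r(z-g)=\min\{z,(1+a)g\}$. There are three cases.

- If the prediction is wrong, the expected gain is at least $-\theta(1+a)g$.
- If it is right and $r=1$, the gain is $(1-\theta)z\ge(1-\theta)g$.
- If it is right and $r<1$, then $rz\ge ag$, so the expected gain is at least $(a-\theta(1+a))g$.

The last two bounds are at least as large as the first. Hence the expected gain is at least
$$g\Big(\varepsilon\min\{1-\theta,\ a-\theta(1+a)\}-(1-\varepsilon)\,\theta(1+a)\Big).$$
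For $(a,\theta)=(1,\varepsilon/2)$, the bracket is $\varepsilon(1-\varepsilon)-(1-\varepsilon)\varepsilon=0$. For the second choice, put $s=\sqrt{1-\varepsilon}$. Then $\theta(1+a)=\varepsilon/s$ and both terms in the minimum equal $s$, so the bracket is again 0. □

Lemma 2.1 and Theorem 2.2 prove Theorem 1.2(a).

**Remark (an exact ratio).** Suppose the algorithm sees the conditional law μ of each prediction. It can then buy bundle $B$ with probability proportional to $\mu(B)/\mathrm{price}(B)$, or buy a bundle of price zero if one exists. At least an ε fraction of the expected price is spent inside $O$, so it is $\kappa_\varepsilon(c)$-competitive. In the proof of Theorem 1.2(c), μ is known to the algorithm. In this model, therefore, the optimal ratio on a class closed under direct sums is exactly $\sup_c\kappa_\varepsilon(c)$.

### 2.2 Properties of the Maximal Constant

The first property lets us pass from one accuracy to another.

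**Lemma 2.3 (Submultiplicativity).** *Every cost satisfies $\kappa_{\alpha\beta}(c)\le\kappa_\alpha(c)\,\kappa_\beta(c)$ for $\alpha,\beta\in(0,1)$.*

*Proof.* Let $(O,w)$ be αβ-plausible. We generate it from a Brownian motion on $[0,d+1]$. For $j\le d$, the increment on $[j-1,j]$ selects $e_j$, or the end of the list, from the conditional law given the earlier entries. The last increment selects $O$ from its law given $w$.

Martingales in a Brownian filtration have continuous versions [16, Chapter V]. So $p_t(e)=\Pr[e\in O\mid\mathcal F_t]$ is continuous and ends in $\{0,1\}$. Moreover, $p_j(e_j)\ge\alpha\beta$ whenever $e_j$ exists.

Let $V=\{e:\max_tp_t(e)\ge\alpha\}$. By Fact 1.3(i), $\mathbb E\,c(V)\le\kappa_\alpha(c)\,\mathbb E\,c(O)$.

Now condition on $\mathcal F_j$. If $p_j(e_j)\ge\alpha$, then $e_j\in V$. Otherwise, run the martingale $p_t(e_j)$ from time $j$ and stop it if it hits α. By continuity its final value is α or 0, so it hits α with probability $p_j(e_j)/\alpha\ge\beta$. Thus $(V,w)$ is β-plausible, and $\mathbb E\,c(W)\le\kappa_\beta(c)\,\mathbb E\,c(V)$. □

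The second property turns a bound that holds with constant probability into a bound on all moments. Call $c$ *$(\varepsilon,K)$-bounded* if, for every $b>0$ and every ε-plausible pair with $c(O)\le b$ surely, we have $\Pr[c(W)>Kb]\le1/4$. By Markov's inequality, $c$ is $(\varepsilon,4\kappa_\varepsilon(c))$-bounded.

**Lemma 2.4 (Moments).** *Let $c$ be subadditive and $(\varepsilon,K)$-bounded. For $p\ge1$ and $0<\gamma\le1-\varepsilon$,*
$$\kappa_{\varepsilon+\gamma}(c^p)\le(9/\gamma)(pK)^p.$$

The proof is a good-λ argument and appears in Appendix A.

## 3 Lower Bounds

We now turn plausible pairs into hard inputs. The difficulty is that plausibility is an average over possible futures, whereas predictions must be accurate for the future that actually occurs. The predictions must also not reveal that future.

### 3.1 A Single Cost Function

We run $O(\log d)$ independent copies of a plausible pair on the same resources. Each copy displays one resource at a time. Concentration then makes a randomly chosen displayed resource an accurate prediction. To prevent the algorithm from buying only unimportant resources, we display each resource for a time equal to its expected importance.

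Say that $c$ is *Γ-supported* if every $S$ has a nonnegative additive function $f_S$, supported on $S$, with $f_S(S)\ge c(S)/\Gamma$ and $f_S(A)\le c(A)$ for all $A$. XOS costs are 1-supported.

Subadditive costs are $H_d$-supported, where $H_d$ is the harmonic number (see [3]). Indeed, cover $S$ greedily by its own subsets. The greedy charges $y$ satisfy $y(A)\le H_d\,c(A)$ for all $A\subseteq S$ [5], and $y(S)\ge c(S)$ by subadditivity.

**Lemma 3.1.** *Let $c$ be subadditive and Γ-supported, with $\mathrm{CR}_\alpha(c)\le R$. Let $0<\gamma\le(1-\alpha)/2$ and $k=\lceil8\gamma^{-2}\ln d\rceil$. Then $c$ is $(\alpha+2\gamma,\ 17\,\Gamma kR/\gamma)$-bounded.*

*Proof.* Suppose $(O,w)$ is $(\alpha+2\gamma)$-plausible, $c(O)\le b$ surely, and $\Pr[c(W)>Kb]>1/4$. We show that $K\le16\,\Gamma kR/\gamma$.

**Durations.** Let $f=f_W/f_W(W)$ if $c(W)>Kb$, and let $f=0$ otherwise. Then
$$f(W)\le1,\qquad\mathbb E f(W)\ge1/4,\qquad f(A)\le\frac{\Gamma c(A)}{Kb}\quad\text{for all }A.\tag{2}$$
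Give $e_j$ the duration $q_j=\mathbb E[f(e_j)\mid e_1,\dots,e_j]$. The tower rule gives
$$\mathbb E\sum_jq_j\ge1/4,\qquad\mathbb E\Big[\sum_{i\ge j}q_i\ \Big|\ e_1,\dots,e_j\Big]\le1.\tag{3}$$

Start $k$ independent copies of $(O,w)$ at time 0. A copy *displays* $e_j$ during $[\sum_{i<j}q_i,\ \sum_{i\le j}q_i)$, and it is *active* while it displays something. Stop when fewer than $k/8$ copies are active.

The time before the stop splits into at most $kd$ intervals on which no display changes. Let $n_I$ be the number of active copies in interval $I$, and let $|I|$ be its length.

At any time, the *exposed history* consists of the prefixes of the active copies up to their displayed resources, and the full lists of the inactive copies. The schedule so far is a function of this history. So, given the history at the start of an interval or at the stop, the copies are independent. Each active copy has its original law conditioned on its exposed prefix.

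By (3), the expected total duration of all copies is at least $k/4$, and the expected duration remaining at the stop is at most $k/8$. Hence
$$\mathbb E\sum_I|I|\,n_I\ge k/8.\tag{4}$$

**Requests.** In interval $I$, issue one request for each set $Q$ of more than $(1-\gamma)n_I$ active copies. Its bundles are the single resources displayed by the copies in $Q$. The prediction is the resource of a uniformly random copy in $Q$.

**The hidden solution.** Call $I$ *bad* if fewer than $(\alpha+\gamma)n_I$ active copies display a resource of their own set $O$. By Hoeffding's inequality,
$$\Pr[I\text{ is bad}\mid\text{exposed history}]\le e^{-2\gamma^2n_I}\le e^{-\gamma^2k/4}.\tag{5}$$
By the choice of $k$, some interval is bad with probability at most $kd\cdot d^{-2}=k/d$.

If no interval is bad, let $O^*$ be the union of the $k$ sets $O$. Each $Q$ omits fewer than $\gamma n_I$ active copies, so at least $\alpha n_I\ge\alpha|Q|$ of its members display a resource of $O^*$.

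If some interval is bad, let $O^*$ be the set of all listed resources. Each of them lies in $O$ with positive probability and so costs at most $b$. Thus $c(O^*)\le db$.

In both cases the predictions are α-accurate for $O^*$. Moreover, $\mathbb E\,c(O^*)\le kb+(k/d)\,db=2kb$.

**The algorithm's cost.** After interval $I$, the algorithm owns the displayed resources of at least $\gamma n_I$ copies. Otherwise the remaining copies would form an unsatisfied request.

Let $\chi_{ij}$ indicate that the $j$-th resource $e_{ij}$ of copy $i$ is owned at the end of some interval in which copy $i$ displays it. Then
$$\sum_{i,j}q_{ij}\chi_{ij}\ge\gamma\sum_I|I|\,n_I.$$
The variable $\chi_{ij}$ depends on copy $i$ only through its first $j$ resources. So $\mathbb E[q_{ij}\chi_{ij}]=\mathbb E[f^i(e_{ij})\chi_{ij}]$, where $f^i$ is the function $f$ of copy $i$. For the algorithm's final set $A$, (2) and (4) now give
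$$\frac{\gamma k}{8}\le\mathbb E\sum_{i,j}q_{ij}\chi_{ij}\le\mathbb E\sum_if^i(A)\le\frac{k\Gamma}{Kb}\,\mathbb E\,c(A).\tag{6}$$
Thus every algorithm pays at least $\gamma Kb/(8\Gamma)$ in expectation on this distribution of valid inputs. It follows that $\gamma Kb/(8\Gamma)\le2kbR$, as required. □

*Proof of Theorem 1.2(b).* Apply Lemma 3.1 with $\alpha=\varepsilon$ and $\gamma=(\beta-\varepsilon)/3$, and then Lemma 2.4 with $p=1$. This gives $\kappa_\beta(c)\le153\,\Gamma k\gamma^{-2}\,\mathrm{CR}_\varepsilon(c)$. □

The factor $\ln d$ in $k$ pays for a union bound over intervals. If additive resources are also available, the hidden solution can pay for each bad interval separately. Appendix B uses this to prove the following.

**Lemma 3.2.** *Let $c$ be XOS and $0<2\alpha<\beta<1$. If $\mathrm{CR}_\alpha(c\oplus\ell)\le R$ for every additive $\ell$, then $\kappa_\beta(c)=O(R\log 2R)$, with a constant depending only on α and β.*

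### 3.2 Direct Sums

With many disjoint copies we can avoid all losses. The following theorem implies Theorem 1.2(c).

**Theorem 3.3.** *Let $0<\varepsilon<1$, $0<\rho<\kappa_\varepsilon(c)$ and $\delta>0$. For some $N$, there is a distribution of ε-accurate inputs for $c^{\oplus N}$ with the following properties. The hidden solution always has the same cost. Every algorithm pays more than ρ times that cost with probability at least $1-\delta$. All bundles are singletons, and each prediction is uniform on its request.*

*Proof.* Take an ε-plausible pair with $\mathbb E\,c(W)>\rho\,\mathbb E\,c(O)$. Replace $O$ by $E$ independently with a small probability. The strict inequality persists, and the pair becomes β-plausible for some rational $\beta>\varepsilon$. The β-plausible laws form a rational polytope, so we may also assume that all probabilities are rational.

The pair can then be generated from $d+1$ independent uniform seeds in some $[M]$. Seed $j\le d$ selects $e_j$, or the end of the list, given the earlier entries. The last seed selects $O$ given $w$. Whenever $e_j$ exists, it lies in $O$ with probability at least β given the first $j$ seeds.

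**Copies.** Take a complete $B$-ary tree of depth $dJ$, for large $B$ and $J$. *Stage $j$* consists of depths $(j-1)J,\dots,jJ-1$. Create one copy $x$ of $c$ for each labeling of the nodes at depths $0,J,\dots,dJ$ by seeds. Let $N$ be the number of copies.

For a leaf $z$, the labels on its root path generate a pair $(O_z(x),w_z(x))$. For fixed $z$ and uniform $x$, this pair has the original law. So the solution $O_z$ that takes $O_z(x)$ in each copy $x$ costs exactly $N\,\mathbb E\,c(O)$.

For a node $v$ in stage $j$, the labels on its root path determine the $j$-th listed resource $e_v(x)$. Call $x$ *active at $v$* if this resource exists.

**Requests.** A nonempty set $Q$ of active copies is *dense at $v$* if, for every leaf $z$ below $v$, at least $\varepsilon|Q|$ copies $x\in Q$ have $e_v(x)\in O_z(x)$.

Choose a uniformly random leaf $z$ and walk down to it. At each internal node $v$, issue one request for each dense $Q$: buy $e_v(x)$ in some copy $x\in Q$. Uniform predictions are ε-accurate for $O_z$.

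**The algorithm buys almost everything.** Fix the random bits of the algorithm and of the predictions. Let $U_v$ be the set of active copies $x$ in which $e_v(x)$ is not owned after the requests at $v$. This set depends only on $v$. Put $u_v=|U_v|/N$.

Let $v'$ be a child of $v$ in the same stage, so that $U_{v'}\subseteq U_v$. The set $U_{v'}$ is not dense at $v'$, since otherwise a request would be unsatisfied. Hence there is a leaf $z'$ below $v'$ for which at most $\varepsilon|U_{v'}|$ members of $U_{v'}$ have $e_v(x)\in O_{z'}(x)$.

Define
$$\xi_{v'}(x)=\mathbf 1[e_v(x)\in O_{z'}(x)]-p_v(x)$$
on active copies, and $\xi_{v'}(x)=0$ elsewhere. Here $p_v(x)\ge\beta$ is the mean of the indicator given the labels on the root path of $v$.

Given those labels, the functions $\xi_{v'}$ of different children have mean zero and depend on disjoint sets of labels. They are therefore orthogonal for uniform $x$, and each has norm at most 1. Put $\eta_{v'}=|\mathbb E_x[\mathbf 1_{U_v}\xi_{v'}]|$. Bessel's inequality gives $\sum_{v'}\eta_{v'}^2\le1$, so the average of $\eta_{v'}$ over the children is at most $B^{-1/2}$.

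Counting the members of $U_v$ with $e_v(x)\in O_{z'}(x)$ in two ways gives
$$\beta u_v-\eta_{v'}\le\varepsilon u_{v'}+(u_v-u_{v'}).$$
With $\gamma=\beta-\varepsilon$, this implies $u_{v'}\le(1-\gamma)u_v+\eta_{v'}$. The walk moves to a uniformly random child. So at the last node $v$ of each stage,
$$\mathbb E\,u_v\le\eta:=(1-\gamma)^{J-1}+\frac1{\gamma\sqrt B}.$$

Let φ be the fraction of copies in which the algorithm fails to buy all of $W_z(x)$. Then $\mathbb E\varphi\le d\eta$, and the algorithm pays at least $N(\mathbb E\,c(W)-\varphi\,c(E))$. Take $B$ and $J$ large and apply Markov's inequality to φ. □

## 4 Boosting

### 4.1 Proof of Theorem 1.1

For part (c), Theorem 1.2(c) gives $\kappa_\alpha(c)\le R$ for each $c$ in the class. If $\alpha^n\le\varepsilon/2$, then Theorem 1.2(a) and Lemma 2.3 give
$$\mathrm{CR}_\varepsilon(c)\le\kappa_{\alpha^n}(c)\le R^n.$$

For part (b), take $\beta=\alpha+1/2$. Lemma 3.2 bounds $\kappa_\beta(c)$ in terms of α and $R$, so Lemma 2.3 gives $\kappa_{\varepsilon/2}(c)\le(2/\varepsilon)^C$. Additive costs have $\kappa_{\varepsilon/2}=2/\varepsilon$. Hence the same bound holds for $c\oplus\ell$, and Theorem 1.2(a) applies.

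Part (a) needs one more step, because Lemma 3.1 requires subadditivity. A competitive algorithm in fact forces some power of the cost to be nearly subadditive.

**Lemma 4.1.** *Let $1/2\le\alpha<1$ and $\mathrm{CR}_\alpha(c)\le R$. Put $p=\log(R/(1-\alpha))\ge1$. There is a subadditive cost $\hat c$ with $\hat c\le c^{1/p}\le4\hat c$ and $\mathrm{CR}_\alpha(\hat c)\le8$.*

The proof is in Appendix C. To prove part (a), we may assume $\alpha\ge1/2$, since increasing α preserves the hypothesis. Let $\beta=(1+\alpha)/2$. Theorem 1.2(b) gives $\kappa_\beta(\hat c)\le L$, where $L=O_\alpha(\log^2d)$.

Let $n=\lceil\log(4/\varepsilon)/\log(1/\beta)\rceil$. By Lemma 2.3, $\kappa_{\varepsilon/4}(\hat c)\le L^n$, so $\hat c$ is $(\varepsilon/4,4L^n)$-bounded. Lemma 2.4 with $\gamma=\varepsilon/4$ then yields
$$\mathrm{CR}_\varepsilon(c)\le\kappa_{\varepsilon/2}(c)\le4^p\,\kappa_{\varepsilon/2}(\hat c^{\,p})\le\frac{36}{\varepsilon}\,(16\,pL^n)^p.$$
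Since $p$ depends only on α and $R$, this is at most $(\log2d)^{C\log(2/\varepsilon)}$. □

### 4.2 Applications

**Norms of submodular costs.** Let $f_1,\dots,f_m$ be submodular costs, let $p\ge1$, and put $c=\sum_if_i^p$. Let $\Delta_j$ be the increase in $c$ when $e_j$ is appended to the list. Convexity of $x^p$ and submodularity give
$$\sum_{j:\,e_j\in O}\Delta_j\le p\sum_if_i(W)^{p-1}f_i(O).$$
Use the prices $(p/\theta)\Delta_j$. By Young's inequality, the left side of (1) is at most
$$\sum_i\Big((1-p)f_i(W)^p+p\,f_i(W)^{p-1}\cdot\frac p\theta f_i(O)\Big)\le\Big(\frac p\theta\Big)^pc(O).$$
By Theorem 2.2 and Jensen's inequality, PRICE-HEDGE is $2p/\varepsilon$-competitive for the objective $\|(f_1,\dots,f_m)\|_p$. For $m\ge2$, taking $p=\log m$ gives ratio $4\log m/\varepsilon$ for $\max_if_i$.

Scaling all prices does not change the algorithm. So with $a=1$ it need not know ε, and it uses only value queries and a search for the cheapest bundle. For $p=1$, the second parameter choice improves the ratio $2/\varepsilon$ of [9] to $(1+\sqrt{1-\varepsilon})/\varepsilon$ when ε is known.

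The bound $2p/\varepsilon$ is tight up to a constant for $\varepsilon\le1/2$. Let $c(S)=|S|^p$ and $d=\lceil p/\varepsilon\rceil$. Let $n\ge1$ be geometric with success probability ε, capped at $d$. The list $(1,\dots,n)$ and the set $O=\{n\}$ form an ε-plausible pair, and $\Pr[n=d]=(1-\varepsilon)^{d-1}\ge4^{-p}$. Hence $\kappa_\varepsilon(c)\ge(p/(4\varepsilon))^p$. Taking $p$-th roots in Theorem 3.3 gives the lower bound $p/(4\varepsilon)$ for $\ell_p$-norms of arbitrarily many additive costs.

**Fractionally subadditive costs.** XOS costs generalize submodular ones, but even very accurate predictions cannot give them a polylogarithmic ratio.

**Theorem 4.2.** *For each fixed $\varepsilon\in(0,1)$ and infinitely many $d$, some XOS cost on $d$ resources has $\mathrm{CR}_\varepsilon(c)=\Omega(d^{1/3}/\log d)$.*

*Proof.* Let $E=[T]^3$. For each binary string $u$ of length $t-1<T$, define the block
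$$B_u=\{(t,i,h(u,i)):i\in[T]\},$$
where the values $h(u,i)$ are independent and uniform in $[T]$. For $x\in\{0,1\}^T$, let $O_x$ be the union of the blocks $B_{x_{<t}}$ with $x_t=1$, and let $F_x$ be the union of those with $x_t=0$. Put $c(S)=\max_y|S\cap F_y|$.

We have $O_x\cap F_x=\emptyset$. For $x\ne y$, the levels $t$ before their first difference contribute nothing to $|O_x\cap F_y|$, and the level of that difference contributes at most $T$. The later levels contribute a variable dominated by $\mathrm{Bin}(T^2,1/T)$, which exceeds $6T$ with probability at most $2^{-6T}$. By a union bound over $4^T$ pairs, we can fix $h$ so that $c(O_x)\le7T$ for every $x$.

Let $\beta=(1+\varepsilon)/2$. Draw the bits of $x$ independently with mean β, and let $w$ list the blocks $B_{x_{<t}}$ in order. Then $(O_x,w)$ is β-plausible, and $\mathbb E\,c(W)\ge\mathbb E|F_x|=(1-\beta)T^2$. So $\kappa_\beta(c)\ge(1-\beta)T/7$. Theorem 1.2(b) completes the proof. □

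## 5 Conclusions

In online covering, a constant ratio with strong predictions implies a polylogarithmic ratio with predictions of any fixed accuracy, whatever the monotone cost. On classes closed under direct sums there is no accuracy threshold at all: the ratio is bounded for every $\varepsilon\in(0,1)$ or for none.

Three questions remain. Is any dependence on $d$ necessary in Theorem 1.1(a)? Can one set of prices serve all values of ε, as it does for $\ell_p$-norms? For which other costs can good prices be computed efficiently?

## A Missing Proofs from Section 2

*Proof of Lemma 2.4.* Let $(O,w)$ be $(\varepsilon+\gamma)$-plausible, and write $X=c(W)$ and $Y=c(O)$. Fix $\lambda>0$ and put $b=\lambda/(pK)$. Define two indices, each equal to ∞ if no such $j$ exists:

- τ is the first $j$ with $c(\{e_1,\dots,e_j\})>\lambda$;
- σ is the first $j$ with $\Pr[Y>b\mid e_1,\dots,e_j]>\gamma$.

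The prefixes at which σ occurs define disjoint events, so $\Pr[\sigma<\infty]\le\Pr[Y>b]/\gamma$.

Let $w'$ keep the entries with $\tau\le j<\sigma$. Let $O'=O$ if $Y\le b$, and let $O'=\emptyset$ otherwise. By Fact 1.3(ii), $(O',w')$ is ε-plausible. It remains so after conditioning on $X>\lambda$, because $w'$ is empty outside this event. Since $c(O')\le b$ and $Kb=\lambda/p$,
$$\Pr[c(W')>\lambda/p]\le\tfrac14\Pr[X>\lambda].$$
If $\sigma=\infty$, subadditivity gives $X\le\lambda+c(W')$. Therefore
$$\Pr[X>(1+1/p)\lambda]\le\tfrac14\Pr[X>\lambda]+\tfrac1\gamma\Pr[pKY>\lambda].$$
Integrating against $p\lambda^{p-1}\,d\lambda$ gives
$$(1+1/p)^{-p}\,\mathbb EX^p\le\tfrac14\,\mathbb EX^p+\tfrac1\gamma(pK)^p\,\mathbb EY^p.$$
The lemma follows because $(1+1/p)^{-p}\ge1/e$ and $1/e-1/4>1/9$. □

## B Missing Proofs from Section 3

*Proof of Lemma 3.2.* Let $\gamma=(\beta-2\alpha)/3$ and $K\ge2$. Suppose a $(2\alpha+2\gamma)$-plausible pair has $c(O)\le b$ surely and $\Pr[c(W)>Kb]>1/4$. Run the construction of Lemma 3.1 with $2\alpha$ in place of α, with $\Gamma=1$, and with $k=\lceil4\gamma^{-2}\ln K\rceil$. We make the following changes.

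Give each interval $I$ a fresh resource $z_I$ of additive cost $\ell(z_I)=Kb\,|I|\,n_I/k$. This number is determined by the exposed history. There are finitely many histories, so we can fix $\ell$ in advance with one resource for each.

Add the bundle $\{z_I\}$ to every request of interval $I$. The prediction is $\{z_I\}$ with probability $1/2$, and is chosen as before otherwise. Let $O^*$ consist of the $k$ sets $O$ and the resources $z_I$ of the bad intervals.

A prediction is right with probability at least α in an interval that is not bad, and with probability at least $1/2>\alpha$ in a bad one. By (5), an interval is bad with conditional probability at most $1/K$. Also, $\mathbb E\sum_I|I|\,n_I\le k$ because $f(W)\le1$. So $O^*$ has expected cost at most $(k+1)b$.

After interval $I$, the algorithm owns either $z_I$ or the displayed resources of at least $\gamma n_I$ copies. Hence
$$\sum_{i,j}q_{ij}\chi_{ij}+\frac k{Kb}\,\ell(A)\ge\gamma\sum_I|I|\,n_I.$$
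By (4) and the last two inequalities of (6), the algorithm's expected cost is at least $\gamma Kb/8$. Thus $K\le8(k+1)R/\gamma$, which gives $K/\ln K=O(R/\gamma^3)$.

It follows that $c$ is $(2\alpha+2\gamma,K)$-bounded for some $K=O_\gamma(R\log2R)$. Lemma 2.4 with $p=1$ completes the proof. □

## C Missing Proofs from Section 4

*Proof of Lemma 4.1.* Fix sets $S$ and $T$, and let $O$ be one of them, chosen uniformly. The first request has bundles $S$ and $T$. Its prediction is $O$ with probability α and the other set otherwise. The second request has the single bundle $O$.

Since $\alpha\ge1/2$, any guess of $O$ from the first prediction is wrong with probability at least $1-\alpha$. So the algorithm ends up owning $S\cup T$ with at least that probability. Therefore
$$c(S\cup T)\le\frac R{1-\alpha}\max\{c(S),c(T)\}.$$
Thus $h=c^{1/p}$ satisfies $h(S\cup T)\le2\max\{h(S),h(T)\}$.

Define
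$$\hat c(S)=\min\Big\{\sum_ih(S_i):\ S\subseteq\bigcup_iS_i\Big\}.$$
This function is monotone and subadditive, and $\hat c\le h$.

To show $h\le4\hat c$, take any cover of $S$. Label each $S_i$ with $h(S_i)$ rounded up to a power of two, using an arbitrarily small power if $h(S_i)=0$. While two labels are equal, merge their sets and add their labels. Each label remains an upper bound on $h$, and the sum of the labels does not change.

When the labels are distinct, merge the sets in increasing order of label. By induction, $h$ of each partial union is at most twice the largest label used so far. Letting the arbitrarily small labels tend to zero gives $h(S)\le4\sum_ih(S_i)$.

Finally, let $A$ be the output of an $R'$-competitive algorithm for $c$, where $R'>R$. By Jensen's inequality,
$$\mathbb E\,\hat c(A)\le(\mathbb E\,c(A))^{1/p}\le(R')^{1/p}h(O)\le4(R')^{1/p}\,\hat c(O).$$
Let $R'$ decrease to $R$. Since $R^{1/p}\le2$, we obtain $\mathrm{CR}_\alpha(\hat c)\le8$. □
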